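# On the Inevitability of Summation in Representing Functions on Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Summation in a latent space is one of many ways to aggregate a set. We prove that, apart from information which finitely many elements can erase, it is the only way to do so with fewer latent dimensions than elements. Let $f$ be a function on finite multisets in $[0,1]^d$ which is Lipschitz at each size. Suppose that, for a single $M$, some continuous map compresses $M$ elements into $N<M$ numbers from which $f$ can be computed whatever elements follow. Then there are a finite multiset $C$ and a continuous $\phi:[0,1]^d\to\mathbb R^N$ such that $f(X)=\rho_{|X|}(\sum_{x\in X}\phi(x))$ exactly, for every $X$ containing $C$. If $f$ is merely continuous, the same holds when $M>2^{N+1}$. In particular, every continuous recurrent network with an order-independent output becomes a sum-decomposition of the same dimension after reading finitely many fixed elements.

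## 1 Introduction

The standard model for a function on sets is the *sum-decomposition* (Zaheer et al., 2017),
$$f(X)=\rho\Big(\sum_{x\in X}\phi(x)\Big).\tag{1}$$
Wagstaff et al. (2019) showed that, with continuous $\phi$ and $\rho$, this model needs $M$ latent dimensions to represent all continuous functions of $M$ scalars. They also pointed out that particular functions, such as the mean, need far fewer.

Their hard example is the maximum, which a recurrent network computes with a single number. The limitation they found might therefore be a weakness of summation, which a better aggregator would remove for many other functions. This possibility has motivated recurrent and learnable aggregators (Cohen-Karlik et al., 2020; Ong & Veličković, 2022). It raises a question which worst-case bounds do not address: *which functions on sets admit a small latent space in any continuous architecture at all?*

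The maximum has an unusual property. On $[0,1]$, the single element $1$ erases everything that the state knows about the other elements. We show that erasable information of this kind accounts for the entire difference between summation and other aggregators. Our contributions are the following.

1. We prove a converse to sum-decomposition. A narrow continuous bottleneck at one set size forces $f$ to have the form (1), with the same latent dimension, on all sets containing a fixed finite *primer*. We assume no differentiability, monotonicity or invertibility.
2. We extend the threshold $N\ge M$ from one architecture to all of them. A Lipschitz function either is a fixed-dimensional sum-decomposition after priming, or needs $N\ge M$ in every continuous bottleneck, for every $M$.
3. We show that the summed features are canonical. If the influence of one element is controlled uniformly in the set size, the sum-decomposition is also uniformly accurate on all sufficiently dense sets, with no primer added.

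Proofs omitted from the main text are in Appendix B.

## 2 Preliminaries

### 2.1 Definitions

**Notation 2.1.** Let $K=[0,1]^d$, with origin $o$. Inputs are finite multisets of points of $K$. We write $X+Y$ for the union with multiplicities, and $tX$ for $t$ copies of $X$. The multisets of size $k$ form a compact metric space $\mathcal M_k$, in which the distance is the largest displacement in an optimal matching. Given $\phi$, we write $\Phi(X)=\sum_{x\in X}\phi(x)$.

A function $f$ on sets is defined on all finite multisets and takes values in a Euclidean space. It is *continuous*, or *Lipschitz*, if its restriction to each $\mathcal M_k$ is. The Lipschitz constant may depend on $k$.

**Definition 2.2.** Multisets $X,X'$ of equal size are *equivalent*, written $X\sim X'$, if $f(X+Y)=f(X'+Y)$ for every finite multiset $Y$.

This is the Myhill–Nerode equivalence of $f$. Adding the same multiset to both sides preserves it. If $f$ is continuous, it is a closed relation on each $\mathcal M_k$.

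**Definition 2.3.** An *$(M,N)$-bottleneck* for $f$ is a continuous map $h:K^M\to\mathbb R^N$ such that tuples with the same image under $h$ are equivalent as multisets.

In other words, $f(X+Y)$ can be computed from $h(X)$ and $Y$. The map $h$ need not be permutation-invariant, and nothing is assumed about the decoder.

If a continuous recurrent network with state space $\mathbb R^N$ computes $f$, then its state after $M$ steps is an $(M,N)$-bottleneck for every $M$. This holds even if the update rule changes at each step. Other examples are max-pooling, concatenated poolings, and any continuous commutative associative operation on a subset of $\mathbb R^N$.

**Definition 2.4.** A function $f$ is *eventually sum-decomposable via $\mathbb R^N$* if there are a finite multiset $C$, a continuous $\phi:K\to\mathbb R^N$ and continuous maps $\rho_k$ such that
$$f(X)=\rho_{|X|}(\Phi(X))\quad\text{for every }X\supseteq C.\tag{2}$$
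We call $C$ a *primer*.

*Remark.* One $\phi$ and one $C$ serve all set sizes. Appending the constant feature $1$ to $\phi$ allows a single $\rho$ as well.

### 2.2 Background Theorems

**Theorem 2.5** (Wagstaff et al., 2019). *Every continuous permutation-invariant function of $M$ real numbers has a continuous sum-decomposition via $\mathbb R^M$. The maximum, on sets of size at most $M$, has none via $\mathbb R^N$ with $N<M$.*

The second statement is proved by removing maxima one at a time, which shows that $\Phi$ must be injective. That argument also applies on $[0,1]$, and when $\rho$ depends on the set size. The classical results used in our proofs are stated in Appendix A.1.

## 3 The Importance of Forgetting

Two examples on $[0,1]$ show what form a converse to (1) must take.

First, the primer cannot be omitted. The maximum has an $(M,1)$-bottleneck for every $M$, but by Theorem 2.5 it does not satisfy (2) with $C=\emptyset$ in any fixed dimension. With $C=\{1\}$ it is constant.

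Second, the bottleneck must be narrower than the number of elements. For $d=1$, the identity map is an $(M,M)$-bottleneck for every function, including the following one.

**Proposition 3.1.** *The Lipschitz function $f(X)=\sum_{x,x'\in X}|x-x'|$ is not eventually sum-decomposable via any $\mathbb R^N$.*

*Proof.* Under (2), $|X|$ and $\Phi(X)$ would determine the function
$$y\mapsto f(X+C+y)-f(X+C)=2\sum_{x\in X+C}|x-y|.$$
Its changes of slope determine $X$ whenever $X\subset(0,1)$. So $\Phi$ would continuously inject the open set $\{0<x_1<\dots<x_{N+1}<1\}$ into $\mathbb R^N$, which is impossible. ∎

The next section shows that, for Lipschitz functions, these are the only two qualifications needed.

## 4 Function Representation Through a Bottleneck

**Theorem 4.1.** *Let $f$ be continuous and have an $(M,N)$-bottleneck. Suppose that either*

*(i) $M>2^{N+1}$, or*

*(ii) $M>N$ and $f$ is Lipschitz.*

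*Then $f$ is eventually sum-decomposable via $\mathbb R^N$.*

The hypothesis provides no addition on the latent space, so the proof has to construct one. It uses four lemmas. The first three assume the hypotheses of the theorem, and we put
$$m=\max(M,\,2^{N+1}+1).$$
Thus $m=M$ in case (i), and $m\ge(N+1)^2$ in both cases.

A *box* is a product of one or more nondegenerate compact intervals. Call a map $\xi$ from a box to $K^m$ *elementary* if it is Lipschitz and, near almost every point, each scalar parameter affects at most one of the $m$ entries.

**Lemma 4.2.** *Let $Q=Q_0\times\dots\times Q_N$ be a product of boxes and let $\xi:Q\to K^m$ be elementary. Then some compact connected $E\subset Q$ projects onto one of the $Q_i$ and has all the multisets $\xi(q)$, $q\in E$, equivalent.*

So among any $N+1$ groups of elements, one can move freely while the others compensate. We use this to show that $k$ arbitrary elements can be compensated by $k-1$ elements, up to finitely many possibilities.

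**Lemma 4.3.** *There are $k\ge1$ and a finite set $P\subset K$ with the following property. For every $Y\in\mathcal M_k$ there are $W\in\mathcal M_{k-1}$ and multisets $A,B$ of points of $P$ such that*
$$Y+W+A\sim B,\qquad |B|=m.$$

*Proof.* Call $Y\in K^{2^i}$ *absorbable* if there are multisets $A,B$ with $|B|=m$ such that every $Y'$ in some neighbourhood of $Y$ satisfies $Y'+W+A\sim B$ for some $W\in\mathcal M_{2^i-1}$. It suffices to find an $i$ for which every $Y\in K^{2^i}$ is absorbable. Compactness then gives finitely many pairs $(A,B)$, and we take $k=2^i$ and let $P$ consist of their points.

Suppose instead that there is a non-absorbable $Y_i\in K^{2^i}$ for each $i=0,\dots,N$. We choose boxes $Q_i\subset K^{2^i}$ in turn, each a relative neighbourhood of $Y_i$. Write
$$S_i=Q_0\times\dots\times Q_i\times\{Y_{i+1}\}\times\dots\times\{Y_N\},$$
and regard points of $S_i$ as multisets of size $m$ by padding with copies of $o$. We maintain the property that no equivalence class in $S_i$ projects onto any of $Q_0,\dots,Q_i$.

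No class projects onto $Q_i$, however $Q_i$ is chosen. Indeed, the earlier factors hold $2^i-1$ elements in total, so such a class would make $Y_i$ absorbable.

Now fix $l<i$. Suppose that, for a sequence of boxes $Q_i$ shrinking to $Y_i$, the class of some $B_j\in\mathcal M_m$ projects onto $Q_l$. Pass to a subsequence with $B_j\to B$. By compactness, and because $\sim$ is closed, the class of $B$ in $S_{i-1}$ projects onto $Q_l$. This contradicts the previous stage, so every sufficiently small $Q_i$ will do.

At stage $N$, the property contradicts Lemma 4.2. ∎

Let $\mathbb Z[K]$ be the free abelian group on $K$, which contains all multisets. Define
$$G=\mathbb Z[K]\,\big/\,\langle\, U-U' : U,U'\in\mathcal M_m,\ U\sim U'\,\rangle,$$
and write $[x]$ for the class of $x$. A *continuous character* is a homomorphism $\chi$ from $G$ to the unit circle for which $y\mapsto\chi[y]$ is continuous on $K$.

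Passing to $G$ allows arbitrarily many elements to be cancelled, which $\sim$ does not. Moreover, the subgroup defining $G$ is not known to be closed. The next lemma overcomes both difficulties, and its proof is the longest step.

**Lemma 4.4.** *For every $s$ there is a multiset $C_s$ with the following property. If $X,X'\in\mathcal M_s$ and $\chi[X]=\chi[X']$ for all continuous characters $\chi$, then $X+C_s\sim X'+C_s$.*

The last lemma removes the dependence on $s$.

**Lemma 4.5.** *Let $f$ and $\phi:K\to\mathbb R^n$ be continuous. Suppose that for every $s$ there is a multiset $C_s$ such that $X+C_s\sim X'+C_s$ whenever $X,X'\in\mathcal M_s$ and $\Phi(X)=\Phi(X')$. Then (2) holds with this $\phi$ and a single primer.*

*Proof of Theorem 4.1.* Since $K$ is a cube, each continuous character can be written as
$$\chi[y]=\chi[o]\,e^{2\pi\mathrm i\,u_\chi(y)},$$
with $u_\chi:K\to\mathbb R$ continuous and $u_\chi(o)=0$. Let $V$ be the real span of the functions $u_\chi$. We claim that $\dim V\le N$.

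Otherwise, $N+1$ of them form a map $u:K\to\mathbb R^{N+1}$ whose image lies in no affine hyperplane. Take the staircases $\sigma_0,\dots,\sigma_N$ of Appendix A.2, with $R=N+1$. Together they use $(N+1)^2\le m$ elements, so after padding they define an elementary map $\xi:[0,R]^{N+1}\to K^m$.

Let $E$ be given by Lemma 4.2, projecting onto the $i$-th factor. The class $[\xi(q)]$ is constant on $E$, so the sum of $u$ over $\xi(q)$ is constant modulo $\mathbb Z^{N+1}$. As $E$ is connected, this sum is constant.

However, $E$ contains points with $q_i=0$ and with $q_i=R$. In the coordinates of Appendix A.2, the staircase $\sigma_i$ changes the $i$-th coordinate of the sum by $N+1$ between these points. Each of the other $N$ staircases changes it by at most $1$. This contradiction proves the claim.

Let the coordinates of $\phi:K\to\mathbb R^N$ span $V$. Multisets with equal size and equal $\Phi$ agree under every continuous character. Lemmas 4.4 and 4.5 complete the proof. ∎

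Applying Theorem 4.1 to the functions $f(\cdot+C)$ gives a dichotomy.

**Corollary 4.6.** *For a Lipschitz function $f$, exactly one of the following holds.*

1. *$f$ is eventually sum-decomposable via some $\mathbb R^N$.*
2. *For every $C$ and every $M$, each $(M,N)$-bottleneck for $f(\cdot+C)$ has $N\ge M$.*

The two cases exclude each other because, under (2), $\Phi$ is an $(M,N)$-bottleneck for $f(\cdot+C)$ at every $M$.

In the first case, the features are determined by $f$.

**Theorem 4.7** (Canonical features). *Let $f$ be continuous and eventually sum-decomposable. Among the spaces spanned by the coordinates of $\phi-\phi(o)$, over all decompositions (2), there is one, $V_f$, contained in all the others. Its dimension is the least $N$ for which some $f(\cdot+C)$ has an $(M,N)$-bottleneck satisfying (i) or (ii).*

A random input will not contain the primer exactly. Often it is enough to contain it approximately.

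**Theorem 4.8** (Large sets). *Let $f$ satisfy (2), and suppose that*
$$|f(X+y)-f(X+y')|\le\mu(|y-y'|)\quad\text{for all }X,y,y',$$
*where $\mu$ is nondecreasing and $\mu(t)\to0$ as $t\to0$. Then for every $\varepsilon>0$ there is $\delta>0$ such that*
$$\big|f(X)-\rho_{|X|}(\Phi(X))\big|\le\varepsilon$$
*for every $X$, of any size, which is $\delta$-dense in $K$.*

The error therefore tends to zero almost surely along an i.i.d. sample from any distribution with support $K$. The model does not depend on the distribution or on $\varepsilon$.

### 4.1 Discussion

Theorem 2.5 concerns the hardest function for one architecture. Theorem 4.7 compares all architectures on each individual function, and shows that summation has the smallest latent dimension after priming. By Corollary 4.6, a Lipschitz function whose bottleneck width grows like $\log M$, $\sqrt M$ or $M/2$ needs only bounded width after priming.

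The primer can be dropped whenever its effect can be undone. This happens if $X+y\sim X'+y$ always implies $X\sim X'$. It also happens if $f(tX+C)\to f(X)$ as $t\to\infty$ for all nonempty $X$, as for any weakly continuous functional of the empirical distribution. In both cases, $|X|$ and $\Phi(X)$ determine $f(X)$ for every $X$.

The results have the following limits.

- They concern exact representation of functions defined at all set sizes.
- The proof gives no bound on the size of the primer, and says nothing about how hard $\phi$ and $\rho_k$ are to learn.
- A primer may erase everything, as it does for the maximum. The theorem also applies on every sub-cube, where more may survive.
- Models that keep all their inputs, such as full self-attention, need not have a narrow bottleneck.

### 4.2 Illustrative Example

Let $f(X)$ be the mean of $X\subset[0,1]$ after the $j$ largest and $j$ smallest elements are discarded, with $f(X)=0$ if $|X|\le 2j$. A recurrent network computes $f$ from $2j+1$ numbers: the running sum and the current extremes.

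Take $C$ to consist of $j$ zeros and $j$ ones. For $X\supsetneq C$,
$$f(X)=\frac{\sum_{x\in X}x-j}{|X|-2j}.$$
The primer has fixed $2j$ coordinates of the state, and the remaining one is a sum. By Theorem 4.8, this formula is asymptotically correct on dense sets without the primer.

The product $\prod_{x\in X}x$ shows how the features depend on the domain. On $[0,1]$ the primer $\{0\}$ erases it, so $V_f=0$. On $[\tfrac12,1]$ nothing can be erased, and the canonical feature is $\log x$, up to an affine change.

## 5 Related Work

Zaheer et al. (2017) and Wagstaff et al. (2019, 2022) established the latent dimension needed for universality on scalar elements. For vector elements, Dym & Gortler (2025) give the upper bound $2Md+1$. Syed et al. (2026) prove the lower bound $d(M-1)$, along with bounds for Janossy pooling. These works fix the pooling operation and consider the worst target function. Here the target is fixed and the pooling operation is arbitrary.

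Corso et al. (2020) combine several aggregators, Cohen-Karlik et al. (2020) use recurrent networks, and Ong & Veličković (2022) learn a commutative monoid. The last of these observe that one aggregator imitates another by means of a monoid homomorphism. Theorem 4.1 shows that a continuous imitation by summation always exists after priming. It does not conflict with the advantages they report in network size and generalisation.

The closest classical results derive addition from stronger assumptions. Kolmogorov (1930) and Nagumo (1930) treat strictly increasing scalar means, and Aczél (1949) treats continuous, strictly monotone associative operations on an interval. Brown & Houston (1987) study cancellative semigroups on manifolds, in the tradition of Hilbert's fifth problem.

In statistics, the Darmois–Koopman–Pitman theorem derives an exponential family from a low-dimensional sufficient statistic. Dynkin (1951) gives a dichotomy resembling Corollary 4.6 for smooth densities, and Denny (1970) treats real-valued statistics without smoothness. In that setting the log-likelihood is a sum from the outset. Theorem 4.1 assumes neither cancellation nor an existing sum.

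For finite alphabets, Ganguly (2008) and Li et al. (2014) show that streaming algorithms which support deletions can be replaced by linear sketches. Ai et al. (2016) and Kallaugher & Price (2020) study the scope of this equivalence. Our group $G$ is analogous to the quotient groups in that work. We have no deletions and a continuum of possible elements, so the necessary finiteness has to come from topology.

Several proof techniques are borrowed. Lemma 4.2 is a differential-form version of the Lusternik–Schnirelmann cup-product argument, as applied to fibres by Gromov (2010) and Karasev (2012). Appendix A.2 uses Auerbach's maximal-determinant argument. Using the Steinitz lemma to split a long relation into short ones is standard in integer programming.

## 6 Conclusions

A function on sets that passes through a sufficiently narrow continuous bottleneck is, after finitely many fixed elements, a sum-decomposition of the same dimension. For Lipschitz functions, "sufficiently narrow" means $N<M$, the threshold that Wagstaff et al. (2019) found for summation itself. Other aggregators can therefore save latent dimensions only on information that later elements can overwrite.

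We leave two quantitative questions open. One is whether the size of the primer can be bounded in terms of $N$ alone. The other is how far the condition $M>2^{N+1}$ can be relaxed for merely continuous functions.

## A Mathematical Remarks

### A.1 Classical Results

**Borsuk–Ulam.** A continuous map $S^N\to\mathbb R^N$ identifies some pair of antipodal points.

**Poincaré–Miranda.** Let $U:[0,R]^n\to\mathbb R^n$ be continuous and let $c\in\mathbb R^n$. Suppose that, for each $i$, the $i$-th coordinate of $U$ is at most $c_i$ on the face $t_i=0$ and at least $c_i$ on the face $t_i=R$. Then $U$ takes the value $c$.

**Steinitz** (Grinberg & Sevast'yanov, 1980). Vectors in $\mathbb R^n$ of norm at most $\Delta$ which sum to zero can be ordered so that all partial sums have norm at most $n\Delta$.

**Hyers** (1941). Let $G$ be an abelian group and let $z:G\to\mathbb R^n$ have $z(g+g')-z(g)-z(g')$ bounded. Then $g\mapsto\lim_i2^{-i}z(2^ig)$ is a homomorphism at bounded distance from $z$.

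**Almost periodic functions** (von Neumann, 1934). Let $F$ be a bounded complex function on an abelian group, whose translates are relatively compact in the uniform norm. Then $F$ is a uniform limit of linear combinations of characters, each of which lies in the uniformly closed span of the translates of $F$.

### A.2 Staircases and Buffers

Let $u:K\to\mathbb R^n$ be continuous, with image in no affine hyperplane. Choose $n$ pairs $a_i,b_i\in K$ maximising $|\det(u(b_i)-u(a_i))_i|$, and use the vectors $e_i=u(b_i)-u(a_i)$ as a basis. By Cramer's rule and maximality, each coordinate of $u$ then varies by at most $1$ over $K$.

For an integer $R$, the *staircase* $\sigma_i:[0,R]\to K^R$ starts with $R$ copies of $a_i$ and moves them to $b_i$ along a segment, one in each unit of time. Let $U_i(t)$ be the sum of $u$ over $\sigma_i(t)$, minus $Ru(a_i)$. It has the form $je_i+u(x)-u(a_i)$ for an integer $j$ and some $x\in K$. Hence $U_i(0)=0$ and $U_i(R)=Re_i$, and every coordinate of $U_i$ other than the $i$-th varies by at most $1$.

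By Poincaré–Miranda, the sums $\sum_iU_i(t_i)$ cover $[n-1,R-n+1]^n$. Taking $R$ large, and working within the affine span of $\phi(K)$, gives the following.

**Lemma A.1.** *Let $\phi:K\to\mathbb R^n$ be continuous and let $r>0$. There is a multiset $W_0$ such that every vector of norm at most $r$ in the span of $\phi(K)-\phi(K)$ equals $\Phi(W)-\Phi(W_0)$ for some $W$ with $|W|=|W_0|$.*

We call $W_0$ a *buffer* of radius $r$.

## B Proofs of Theorems

### B.1 Lemma 4.2

**Claim.** *If $\pi:Q\to\mathbb R^L$ is Lipschitz and $\operatorname{rank}D\pi\le N$ almost everywhere, then some connected component of a fibre of $\pi$ projects onto some $Q_i$.*

Suppose not. Call a relatively open subset of $Q$ *small* if, for every $i$, its projection misses an open ball in the interior of $Q_i$. Each component of a fibre is compact, so it has a small neighbourhood.

In a compact metric space, a component is the intersection of its clopen neighbourhoods. Each fibre $\pi^{-1}(p)$ is therefore covered by finitely many *disjoint* small sets. By compactness, these also cover $\pi^{-1}(V_p)$ for some neighbourhood $V_p$ of $p$.

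Take finitely many smooth functions, each compactly supported in some $V_p$, which sum to $1$ on $\pi(Q)$. Compose each with $\pi$, and split it among the corresponding disjoint small sets. This gives a finite Lipschitz partition of unity $(\theta_\alpha)$ on $Q$, with each $\theta_\alpha$ supported in a small set. Locally, each $\theta_\alpha$ is a smooth function of $\pi$. So at almost every point, the differentials $d\theta_\alpha$ span a space of dimension at most $N$.

Let $\omega_i$ be a smooth top-degree form of integral $1$, compactly supported in the interior of $Q_i$. Let $\omega_{i\alpha}$ be another such form, supported in a ball missed by the projection of $\operatorname{supp}\theta_\alpha$. Since their integrals agree, $\omega_i-\omega_{i\alpha}=d\eta_{i\alpha}$ for a form $\eta_{i\alpha}$ compactly supported in the interior of $Q_i$.

Pull these forms back to $Q$ and put $\beta_i=\sum_\alpha\theta_\alpha\eta_{i\alpha}$. As $\theta_\alpha\omega_{i\alpha}=0$,
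$$\omega_i-d\beta_i=-\sum_\alpha d\theta_\alpha\wedge\eta_{i\alpha}.$$
Every term in the product of these $N+1$ forms contains $N+1$ of the $d\theta_\alpha$. The product therefore vanishes almost everywhere. On the other hand,
$$\int_Q\bigwedge_{i=0}^N(\omega_i-d\beta_i)=\int_Q\bigwedge_{i=0}^N\omega_i=1.$$
For arbitrary smooth coefficients $\theta_\alpha$, this is Stokes' theorem. The two integrands differ by an exact form, and each term of its primitive has, for every $i$, a factor vanishing near the faces over $\partial Q_i$. For Lipschitz coefficients it follows by mollification and dominated convergence. This contradiction proves the claim.

*Case (i).* Here $m=M$. Apply the claim to smooth maps $\pi_l:Q\to\mathbb R^N$ converging uniformly to $h\circ\xi$, obtaining compact connected sets $E_l$. Along a subsequence, they project onto the same $Q_i$ and converge in the Hausdorff metric to a set $E$. Then $E$ is compact and connected, it projects onto $Q_i$, and $h\circ\xi$ is constant on it.

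*Case (ii).* Let $Y_1,Y_2,\dots$ contain a dense subset of every $\mathcal M_k$, and define the Lipschitz maps
$$\pi_l(q)=\big(f(\xi(q)+Y_1),\dots,f(\xi(q)+Y_l)\big).$$
By Rademacher's theorem, almost every $q$ is an interior point of differentiability near which each parameter affects at most one entry.

Suppose that $N+1$ partial derivatives are independent at such a point. The corresponding parameters affect at most $N+1\le M$ entries. Choose $M$ entries including these, and apply $h$ to them. By Borsuk–Ulam, every small sphere in those parameters contains a $v$ for which $h$ takes the same value at $q+v$ and $q-v$. Hence $\xi(q+v)\sim\xi(q-v)$, and
$$0=\pi_l(q+v)-\pi_l(q-v)=2D\pi_l(q)v+o(|v|).$$
This contradicts independence, so $\operatorname{rank}D\pi_l\le N$ almost everywhere.

Apply the claim and take a Hausdorff limit $E$ as before. Each $f(\xi(\cdot)+Y_j)$ is constant on $E$. By density, all $\xi(q)$ with $q\in E$ are equivalent. ∎

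### B.2 Lemma 4.4

Fix $k$ and $P$ from Lemma 4.3, and regard $P$ also as a multiset. A *move* replaces a sub-multiset of size $m$ by an equivalent one. Write $X\approx X'$ if finitely many moves lead from $X$ to $X'$. This implies $X\sim X'$.

If $[X]=[X']$, then $X-X'=\sum_i(U_i-U_i')$ with $U_i\sim U_i'$ in $\mathcal M_m$. Taking $T=\sum_iU_i'$ gives
$$X+T\approx X'+T.\tag{3}$$
Our main task is to replace $T$ by a multiset depending only on $|X|$.

Let $\mathcal L\subset\mathbb Z[K]$ consist of the elements whose negative coefficients all lie on $P$. Let $\|\cdot\|$ denote the $\ell^1$ norm of the coefficients. For $x,x'\in\mathcal L$, write
$$x\equiv_tx'\quad\text{if }x+tP\text{ and }x'+tP\text{ are multisets and }x+tP\approx x'+tP.$$
This relation is symmetric and transitive, persists when $t$ increases, and implies $[x]=[x']$. It also implies $x+y\equiv_{t+\|y\|}x'+y$ for every $y\in\mathcal L$.

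We say that $x_j\to x$ in $\mathcal L$ if $x_j+tP\to x+tP$ as multisets for some fixed $t$. The norm is lower semicontinuous, so closed norm balls in $\mathcal L$ are compact. A function $F$ on $G$ is *continuous* if $x\mapsto F[x]$ preserves these limits. For characters, this agrees with the earlier definition.

**Step 1: inverses and reduction.** Given $y\in K$, apply Lemma 4.3 to $ky$ and put $\bar y=(k-1)y+W+A-B$. Then $\bar y\in\mathcal L$, $\|\bar y\|\le2m$ and $y+\bar y\equiv_m0$. Three facts follow.

- Every $v\in\mathcal L$ has an inverse $\bar v\in\mathcal L$, with $\|\bar v\|\le2m\|v\|$ and $v+\bar v\equiv_{m\|v\|}0$.
- For every $x\in\mathbb Z[K]$, the class $[x]$ has a representative in $\mathcal L$ of norm at most $2m\|x\|$.
- If $x,x'\in\mathcal L$ and $[x]=[x']$, then $x\equiv_tx'$ for some $t$ depending on the pair. To see this, add a multiple of $P$, apply (3), and add $\bar T$.

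Next let $|Y|=k^2$. Applying Lemma 4.3 to $k$ groups of $k$ elements gives $Y+W+A\approx B$ with $|W|=k(k-1)$. Applying it to $k-1$ groups in $W$ gives $W+W'+A'\approx B'$ with $|W'|=(k-1)^2$. Hence
$$Y+A+B'\approx Y+A+W+W'+A'\approx W'+A'+B.$$
Here $A,B,A',B'$ are multisets of bounded size on $P$, and $|W'|<|Y|$. Repeating this reduction gives the following.

**(R)** For every $s$ there are an integer $t$ and a finite $S\subset\mathbb Z[P]$ such that each $x\in\mathcal L$ with $\|x\|\le s$ satisfies $x\equiv_tW+b$, by at most $t$ moves, for some multiset $W$ with $|W|<k^2$ and some $b\in S$.

**Step 2: normal forms.** Write $G_s=\{[x]:x\in\mathbb Z[K],\ \|x\|\le s\}$.

**Lemma B.1.** *There are $P'\subset P$ and an integer $J$ such that the lattice $\Lambda=\mathbb Z[P']$ and the ball $D=\{v\in\mathcal L:\|v\|\le J\}$ have the following properties.*

*(a) For each $s$, only finitely many $z\in\Lambda$ have $[z]\in G_s$.*

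*(b) For each $s$ there is a $t$ such that every $x\in\mathcal L$ with $\|x\|\le s$ satisfies $x\equiv_tv+z$ for some $v\in D$ and $z\in\Lambda$.*

*(c) If $x_j\to x$ in $\mathcal L$, then along a subsequence $[x_j]=[v_j+z]$ and $[x]=[v+z]$, where $z\in\Lambda$ and $v_j\to v$ in $D$.*

*Proof.* Call $P'\subset P$ *sufficient* if there is an integer $J_0$ such that, for every $s$, we have $G_s\subset G_{J_0}+[S]$ for some finite $S\subset\mathbb Z[P']$. By Step 1, $P$ is sufficient. Choose a minimal sufficient $P'$, with constant $J_0$. Iterating the inclusion for $s=J_0+1$ gives a constant $c>0$ with
$$G_s\subset G_{J_0}+\{[z]:z\in\Lambda,\ \|z\|\le cs\}\quad\text{for all }s.$$

Suppose that (a) fails for $G_r$. Then some $z^*\in\Lambda$ with $[z^*]\in G_r$ has a coefficient $a>2cr$, at a point $p\in P'$. By division with remainder, any $z\in\Lambda$ with $\|z\|\le cs$ can be written as
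$$z=qz^*+jp+z',\qquad |q|\le cs/a,\quad |j|<a,\quad z'\in\mathbb Z[P'\setminus\{p\}].$$
Thus, for every $s$, we have $G_s\subset G_{J_0+a+s/2}+[S']$ for some finite $S'\subset\mathbb Z[P'\setminus\{p\}]$. Finitely many iterations reduce the radius to $2(J_0+a)+1$. So $P'\setminus\{p\}$ is sufficient, contradicting minimality. This proves (a).

Put $J=k^2+2mJ_0$. For each of the finitely many $b$ in (R), choose $v_b\in\mathcal L$ and $z_b\in\Lambda$ with $\|v_b\|\le2mJ_0$ and $[b]=[v_b+z_b]$. By Step 1, a single $t$ gives $b\equiv_tv_b+z_b$ for all of them. Now (R) gives (b), with $v=W+v_b$ and $z=z_b$.

For (c), apply (R) to each $x_j$. Pass to a subsequence on which $b$, $|W_j|$ and the number of moves are constant, and all the multisets involved converge. Since $\sim$ is closed, the limit is a valid sequence of moves. So $[x]=[W+b]$, where $W_j\to W$, and (c) follows. ∎

**Step 3: uniform cancellation.**

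**Lemma B.2.** *For every $s$ there is a $t$ such that $x\equiv_tx'$ whenever $x,x'\in\mathcal L$ have norm at most $s$ and $[x]=[x']$.*

*Proof.* After adding $sP$ and enlarging $s$, we may assume that $x=X$ and $x'=X'$ are multisets. Take $T$ as in (3). Below, "bounded" means bounded in terms of $s$ and the data fixed above, independently of $X$, $X'$ and $T$.

For each $v\in D$ and $y\in K$, use Lemma B.1(b) to fix a reduction $v+y\equiv_{t_0}v'+z$, with a common $t_0$. The lattice points $z$ which occur are bounded, by (a).

For a word $a$ with letters in $K$, define $e(a)=v(a)+z(a)$ recursively. Both parts are zero for the empty word. For the word $ay$, reduce $v(a)+y$ to $v'+z$, and set $v(ay)=v'$ and $z(ay)=z(a)+z$. Then $e(a)$ has the same class in $G$ as the multiset spelled by $a$. If $a$ has bounded length, the two are related by $\equiv_t$ with $t$ bounded.

Fix a word $\tau$ spelling $T$. A *configuration* is a triple of words $(a_1,a_2,a_3)$ which together spell a multiset $Z\approx X+T$. Its *value* is
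$$e(a_1)+e(a_2)+e(a_3)-z(\tau).$$
Every value has class $[X+v(\tau)]$. Its lattice part $z(a_1)+z(a_2)+z(a_3)-z(\tau)$ therefore has class in $G_{s+4J}$, and is bounded by (a). So all values have bounded norm, however long the words are.

Consider two operations on configurations.

1. *Transfer the last letter of one word to the end of another.* For example, pass from $(ay,a_2,a_3)$ to $(a,a_2y,a_3)$. Both values arise from $e(a)+y+e(a_2)+e(a_3)-z(\tau)$ by one of the fixed reductions, and the remaining terms have a bounded sum.
2. *If $a_3$ spells $U\in\mathcal M_m$, replace it by a word $a_3'$ spelling some $U'\sim U$.* Here $e(a_3)\equiv_tU\equiv_tU'\equiv_te(a_3')$ with $t$ bounded, and again the remaining terms have a bounded sum.

So there is one bounded $t$ for which every operation preserves the value up to $\equiv_t$. By transitivity, the same $t$ serves for any sequence of operations.

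Transfers can produce any rearrangement of the letters. Indeed, after emptying the first word, we can expose any desired letter by transfers between the other two, and append it to the first. This puts all letters in the first word in any prescribed order, and transfers are reversible.

Every move in (3) can therefore be carried out by these operations. They connect $(\tau,\emptyset,a)$ to $(\tau,\emptyset,a')$, where $a$ and $a'$ spell $X$ and $X'$. Hence $X+v(\tau)\equiv_tX'+v(\tau)$ with $t$ bounded. Since $\|v(\tau)\|\le J$, adding its inverse from Step 1 completes the proof. ∎

**Step 4: a continuous coordinate on $G$.** Identify $\Lambda$ with $\mathbb Z^n$, where $n=|P'|$. For each $g\in G$, choose $z_g\in\Lambda$ with $g-[z_g]\in[D]$. The defect $z_{g+g'}-z_g-z_{g'}$ has class in $G_{3J}$, so it is bounded by Lemma B.1(a).

Hyers' theorem gives a homomorphism $\lambda:G\to\mathbb R^n$ with $\lambda(g)-z_g$ bounded. By (a) again, $\lambda[z]=z$ for $z\in\Lambda$, and $|\lambda|\le c_0$ on $[D]$ for some constant $c_0$.

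The homomorphism $\lambda$ is continuous. Let $y_j\to y$ in $K$, and let $r$ be a positive integer. By (c), applied to $ry_j\to ry$, every subsequence has a further subsequence on which $r\,|\lambda[y_j]-\lambda[y]|\le2c_0$. As $r$ is arbitrary, $\lambda[y_j]\to\lambda[y]$.

**Step 5: characters.** Fix $s$, and choose $r$ such that $|\lambda[X]|\le r$ for all $X\in\mathcal M_s$. If $v\in D$ and $z\in\Lambda$ satisfy $|\lambda[v+z]|\le r+1$, then $|z|\le r+1+c_0$. So all such elements $v+z$ have norm at most some $s'\ge s$. Take $t\ge s'$ from Lemma B.2 applied to $s'$, and put $C_s=tP$.

Fix a multiset $Y$ and one coordinate of $f$, which we also call $f$. Let $\kappa:\mathbb R^n\to[0,1]$ be continuous, with $\kappa(w)=1$ for $|w|\le r$ and $\kappa(w)=0$ for $|w|\ge r+1$. When $|\lambda(g)|\le r+1$, define
$$F_0(g)=\kappa(\lambda(g))\,f(x+C_s+Y),$$
where $x\in\mathcal L$ is any representative of $g$ with $\|x\|\le s'$. Put $F_0(g)=0$ otherwise.

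This is well defined by Lemma B.2, and it is bounded. It is continuous where $|\lambda|<r+1$ by Lemma B.1(c). Elsewhere it is continuous because $\kappa\circ\lambda$ is continuous and vanishes there.

Choose an integer $R>2r+2$ and put
$$F(g)=\sum_{z\in R\Lambda}F_0(g+[z]).$$
The sum is locally finite, and at most one term is nonzero at each $g$. So $F$ is bounded, continuous and invariant under $[R\Lambda]$. Moreover,
$$F[X]=f(X+C_s+Y)\quad\text{for }X\in\mathcal M_s.$$

Modulo $[R\Lambda]$, every element of $G$ has a representative in the compact set $D'=D+\{0,\dots,R-1\}^n$. The function $(v,v')\mapsto F[v+v']$ is uniformly continuous on $D'\times D'$. The translates of $F$ therefore form a compact set in the uniform norm.

By Appendix A.1, $F$ is a uniform limit of combinations of characters in the closed span of its translates. The translates are continuous, so these characters are continuous too. If $X,X'\in\mathcal M_s$ agree under all continuous characters, it follows that $F[X]=F[X']$. Since $C_s$ depends on neither $Y$ nor the chosen coordinate, $X+C_s\sim X'+C_s$. ∎

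### B.3 Lemma 4.5

Let $\Delta$ be the diameter of $\phi(K)$, and let $W_0$ be a buffer of radius $n\Delta+1$. Put $s=|W_0|+1$ and $C=W_0+C_s$.

Let $X=x_1+\dots+x_l$ and $X'=x_1'+\dots+x_l'$ satisfy $\Phi(X)=\Phi(X')$. By the Steinitz lemma, we can order the pairs so that the partial sums of $w_i=\phi(x_i')-\phi(x_i)$ have norm at most $n\Delta$. Choose multisets $W_i$ of size $|W_0|$ with
$$\Phi(W_i)=\Phi(W_0)-(w_1+\dots+w_i),\qquad W_l=W_0.$$
Then $x_i+W_{i-1}$ and $x_i'+W_i$ have size $s$ and equal $\Phi$. Exchanging them for $i=1,\dots,l$, in the presence of $C_s$, gives $X+C\sim X'+C$.

Thus $f$ is constant on the fibres of $\Phi$ within the compact space $\{X\in\mathcal M_j:X\supseteq C\}$. A continuous surjection from a compact space to a Hausdorff space is a quotient map, so the induced function on the image of $\Phi$ is continuous. Tietze's theorem extends it to a continuous $\rho_j$ on $\mathbb R^n$. ∎

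### B.4 Theorem 4.7

Let $V$ and $V'$ be two of the spaces in the statement, with primers $C$ and $C'$. We show that $V\cap V'$ is also such a space. One of least dimension is then contained in all the others.

Let $X,X'\in\mathcal M_s$ have equal sums for all functions in $V\cap V'$. Define a linear functional $\ell$ on $V+V'$ by
$$\ell(u)=0\quad(u\in V),\qquad \ell(u)=\sum_{x\in X'}u(x)-\sum_{x\in X}u(x)\quad(u\in V').$$
The two definitions agree on $V\cap V'$, and the norm of $\ell$ is bounded in terms of $s$.

Apply Lemma A.1 to a basis of $V+V'$. It gives a buffer $W_0$ depending only on $s$, and a multiset $W$ of the same size with $\sum_Wu-\sum_{W_0}u=\ell(u)$ for all $u\in V+V'$. Now $X+W_0$ and $X+W$ have equal sums on $V$, while $X+W$ and $X'+W_0$ have equal sums on $V'$. So Lemma 4.5 applies to a basis of $V\cap V'$, with $C_s=W_0+C+C'$.

If $f(\cdot+C)$ has an $(M,N)$-bottleneck satisfying (i) or (ii), then $\dim V_f\le N$ by Theorem 4.1. Conversely, after priming, summing a basis of $V_f$ gives an $(M,\dim V_f)$-bottleneck for every $M$. ∎

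### B.5 Theorem 4.8

Let $W_0$ be a buffer of radius $1$, let $l=|W_0|$, and choose $\eta>0$ with $l\mu(\eta)\le\varepsilon/2$. By compactness, there is $\gamma\in(0,1]$ such that every $W\in\mathcal M_l$ with $|\Phi(W)-\Phi(W_0)|\le\gamma$ lies within $\eta$ of some $W'\in\mathcal M_l$ with $\Phi(W')=\Phi(W_0)$.

For small enough $\delta$, every $\delta$-dense $X$ can be written as $X_0+Z$, where $Z$ has the same size as $C+W_0$ and is so close to it that
$$|\Phi(Z)-\Phi(C+W_0)|\le\gamma,\qquad |f(X)-f(X_0+C+W_0)|\le\varepsilon/2.$$
Choose $W\in\mathcal M_l$ with $\Phi(C+W)=\Phi(Z)$, and take $W'$ as above. By (2),
$$\rho_{|X|}(\Phi(X))=f(X_0+C+W),\qquad f(X_0+C+W')=f(X_0+C+W_0).$$
Finally, $|f(X_0+C+W)-f(X_0+C+W')|\le l\mu(\eta)\le\varepsilon/2$, and the triangle inequality gives the result. ∎
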